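# The Minimax Rate of the Global Model under Unequal Workloads in Strongly Convex Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to personalize federated learning ties each device's model to a global model through a quadratic penalty of weight $\gamma$. We determine how accurately this global model can be learned when the $N$ devices process different numbers of samples $n_1\ge\dots\ge n_N$. We assume $L$-smooth, strongly convex losses with a fixed condition number, and gradient noise and heterogeneity at most $\sigma$. The dimension and the workloads are at least a constant times $\log N$. If workloads are assigned independently of the data, the minimax mean squared error is of order

$$\frac{\sigma^2}{L^2}\sum_{k=1}^N\frac1{n_k}\Big(\frac1{N^2}+\frac{\theta^2}{k^2}\Big),\qquad \theta=\frac{L}{L+\gamma}.$$

For $W$ samples in total, the sum is of order $(1+\theta^2N)/W$ with equal workloads. Mixing equal workloads with Zipf's law $n_k\propto1/k$ reduces it to $(1+\theta^2\log^2N)/W$, and no adaptive allocation improves this order. The gain disappears if workloads are paired with data in the worst way. As a by-product, the squared logarithm in the cost–variance product of multilevel estimators of a minimizer is necessary for dimension-free guarantees.

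## 1 Introduction

Federated learning trains models on data that remain on users' devices. Two kinds of heterogeneity shape it:

- devices hold different data, so one model may not suit them all;
- devices differ in speed and availability, so they contribute different amounts of work.

Wu, Scaglione, Wai, Karakoc, Hreinsson and Ma [1] argued that the two should be handled together. Their asynchronous scheme is built on a problem that, with a common penalty and no constraints, reads

$$\min_{x_1,\dots,x_N,\,z\in\mathbb R^d}\ \sum_{i=1}^N\Big(g_i(x_i)+\frac\gamma2\|x_i-z\|^2\Big).\tag{1}$$

Here $g_i$ is the expected loss of device $i$, $x_i$ is its personalized model, and $z$ is the global model that the service provider wants. They analyze convergence in rounds, and separately estimate the duration of a round through order statistics. Two questions remain.

(i) *How accurately can the global model be learned from a given amount of work?* When all devices share one model, their gradient errors average out. In (1), the global model is the average of the personalized ones, each of which depends nonlinearly on a data distribution. Estimates of them are biased, and averaging does not remove a common bias.

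(ii) *Is unequal work only a nuisance?* Asynchrony is usually accepted because it saves waiting time. Personalization might give a statistical reason to want it.

### 1.1 Contributions

All results concern smooth, strongly convex losses with bounded noise and heterogeneity. They hold up to factors depending only on the condition number. The lower bounds need dimension $d\gtrsim\log N$, and the upper bounds need workloads $\gtrsim\log N$.

- We find the minimax error for every workload profile assigned independently of the data (Theorem 1). The price of personalization is a weighted sum of the devices' own errors $\theta^2/n_k$, in which the $k$th busiest device has weight $1/k^2$.
- We find the minimax error when the cloud allocates a total budget adaptively (Theorem 2). Unequal work lowers the overhead of personalization from $\theta^2N$ to $\theta^2\log^2N$.
- We find the minimax error when workloads may depend on the data (Theorem 3). In that case equal work is best.
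- We show that the cost–variance product of the low-bias estimator of Asi et al. [12] has optimal order among dimension-free estimators (Corollary 1).

The lower bounds apply to all algorithms. They use one smooth loss whose solution carries a hidden bit at each of $\log N$ scales, with the same gradient noise concealing all the bits.

### 1.2 Related Work

The quadratic penalty appears in elastic averaging [2] and in personalized learning [1, 3, 4]. Communication and computation lower bounds for it are given in [5]. Chen et al. [6] and Yu et al. [7] obtain minimax rates for the individual devices' risks and minimizers. Our target is the global solution of (1), and our subject is its dependence on the workloads. For a single shared model, optimal time complexities with heterogeneous speeds are due to Tyurin and Richtárik [8]. Their statistical term corresponds to our $N^{-2}$ term.

Bias caused by many local parameters goes back to Neyman and Scott [9]. Multilevel Monte Carlo [10, 11] removes such bias by combining many short runs with a few long ones. Asi et al. [12] apply it to minimizers and Moreau envelopes, and Hu et al. [13] apply it to contextual bilevel problems. Our algorithm uses the same telescoping idea. What it adds is the sharp dependence on $\theta$, and the treatment of a fixed set of devices whose workloads cannot be redrawn between rounds.

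Kahalé [14] proves a lower bound within a class of multilevel estimators. The recent work [15] proves lower bounds for nested expectations with convex penalties, also by combining perturbations at several scales. Indistinguishable mixtures [16] and bumps placed at codewords [17] are established tools in functional estimation. We combine them with the coset coding of the wiretap channel [18], nested across scales. We know of no earlier lower bound that matches the squared logarithm in [12], or that is sharp for (1) on every workload profile.

## 2 Problem Statement

There are $N\ge2$ devices, and the cloud acts as one aggregator. Device $i$ draws i.i.d. samples $\xi$ from its own distribution, and $g_i(x)=\mathbb E\,h_i(x;\xi)$. Its personalized model at $z$ is

$$x_i(z)=\arg\min_x\ g_i(x)+\frac\gamma2\|x-z\|^2 .$$

The global solution $z^\star$ of (1) is the unique solution of $z=\frac1N\sum_ix_i(z)$. We use this equation as the definition for $\gamma=0$ too, so that $\gamma\in[0,\infty)$.

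An *instance* is a list of $N$ devices satisfying Assumptions 1–2 of Section 4. These say that the losses are $\mu$-strongly convex and $L$-smooth, with noise and heterogeneity at most $\sigma$. Put $\kappa=L/\mu>1$ and $\theta=L/(L+\gamma)$.

Rescaling the variable and the losses, we take $L=\sigma=1$ from now on. Then $\mu=1/\kappa$, $\theta=1/(1+\gamma)$, and squared errors are in units of $\sigma^2/L^2$. The positive constants $c,C,C_0$ depend only on $\kappa$, and $c,C$ may change from line to line.

An algorithm repeatedly selects a device and observes the whole function $h_i(\cdot;\xi)$ for a fresh sample. It may be adaptive and randomized, and it returns $\hat z$. The minimax risk is the infimum over algorithms of the supremum over instances of $\mathbb E\|\hat z-z^\star\|^2$. We consider three constraints, where $n_1\ge\dots\ge n_N\ge1$ are known integers.

- *Independent workloads*, with risk $\mathcal R_{\rm ind}$. A uniformly random permutation $\pi$ puts device $\pi(k)$ in slot $k$. Slot $k$ supplies at most $n_k$ samples.
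- *Total budget*, with risk $\mathcal R_{\rm tot}$. The expected total number of samples is at most $W$ on every instance.
- *Data-dependent workloads*, with risk $\mathcal R_{\rm dep}$. Device $k$ supplies at most $n_k$ samples, so the instance can be tailored to the workloads.

**Remark 1.** The first model applies when device speeds are i.i.d. and unrelated to the data. It also applies when the cloud hands out the workloads at random.

## 3 Federated Descent with Audits

Define

$$V_i(z)=\frac{z-x_i(z)}{\theta},\qquad V=\frac1N\sum_iV_i,$$

so that $V(z^\star)=0$. In each round, every device estimates its $V_i(z)$ by a short run. Some devices, called auditors, also make a second run to measure the bias of the short runs.

**Update on the edge device.** Given $z$, put

$$\hat F_i(y;\xi)=\nabla h_i(z-\theta y;\xi)+\theta y .$$

A *run* starts at $y^{(1)}=0$ and iterates

$$y^{(s+1)}=(1-\alpha_s)y^{(s)}+\alpha_s\hat F_i(y^{(s)};\xi^{(s)}),\qquad \alpha_s=\frac{\kappa}{s+\kappa-1}.\tag{2}$$

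In the variable $x=z-\theta y$, this is stochastic gradient descent on the penalized local loss. A run yields two kinds of report:

$$Y^{(s)}=\hat F_i(y^{(s)};\xi^{(0)}),\qquad \bar Y^{(s)}=\frac1s\sum_{l=1}^s\hat F_i(y^{(s)};\xi'_l).$$

The samples $\xi^{(0)}$ and $\xi'_l$ are fresh, and the same $\xi^{(0)}$ serves for all $s$.

**Update on the cloud server.** Set

$$Q=\lceil16\kappa^2\rceil,\quad H=\lceil3\kappa\rceil,\quad N'=N-\lfloor N/Q\rfloor,\quad T=\lceil\kappa\ln(N^2n_N)\rceil .$$

Rounds are numbered backward, $t=T-1,\dots,0$. Write $t=mH+r$ with $0\le r<H$. Round $t$ has the work share and the auditor slots

$$p_t=\frac1{H2^{m+1}},\qquad \mathcal A_t=\{Q(H2^m(2l+1)+r):l\ge0\}\cap[N'] .$$

The shares sum to at most one. The sets $\mathcal A_t$ are disjoint and consist of multiples of $Q$. Within round $t$, put

$$w_k=\lceil p_tn_k/6\rceil,\qquad b=w_{N'},\qquad b_k=\min\{w_k,b\},\qquad \mathcal A_{t,j}=\{a\in\mathcal A_t:w_a\ge2^jb\}.$$

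Every slot $k$ computes $\bar Y_k^{(b_k)}$. Every auditor $a$ also makes an independent run up to $y^{(w_a)}$. For each $j$ with $a\in\mathcal A_{t,j}$, it computes

$$D_{a,0}=\frac1N\sum_{k=1}^N\big(Y_a^{(b)}-Y_a^{(b_k)}\big),\qquad D_{a,j}=Y_a^{(2^jb)}-Y_a^{(2^{j-1}b)}\quad(j\ge1).$$

The cloud forms

$$\hat V=\frac1N\sum_k\bar Y_k^{(b_k)}+\hat D,\qquad \hat D=\sum_{j:\,\mathcal A_{t,j}\ne\emptyset}\ \frac1{|\mathcal A_{t,j}|}\sum_{a\in\mathcal A_{t,j}}D_{a,j}.\tag{3}$$

> **Algorithm 1.** Let $\mathcal Z=\{z:\|z\|\le\kappa^2\}$ and start from $z=0$. For $t=T-1,\dots,0$, broadcast $z$, form (3), and set $z\leftarrow\Pi_{\mathcal Z}(z-\hat V)$. Return $z$.

The weights in (3) are known in advance, so each device uploads one vector per round. Only gradients are used, at most two per sample on average. Slot $k$ consumes at most $3w_k\le p_tn_k/2+3$ samples in round $t$. The workloads are therefore respected when $n_N\ge6T$, which holds if $n_N\ge C_0\log N$ for a suitable $C_0$.

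**Remark 2.** The cap $b$ and the use of new auditors in every round serve one purpose. They keep the current iterate independent of the arrangement of the devices in slots that have yet to audit.

**Latency analysis.** Suppose that each device takes a fixed, known time per sample. Let these times be i.i.d. and independent of the data, with order statistics $\tau_{(1)}\le\dots\le\tau_{(N)}$. We neglect communication time.

A deadline $\Delta$ allows $n_k=\lfloor\Delta/\tau_{(k)}\rfloor$. Round $t$ lasts at most $p_t\Delta/2+3\tau_{(N)}$, so Algorithm 1 meets the deadline when $n_N\ge6T$. For $\Delta\ge C\tau_{(N)}\log N$ and $d\ge C_0\log N$, Theorem 1 below shows that the minimax error, given the order statistics, has order $\tau_{\rm eff}/\Delta$, where

$$\tau_{\rm eff}=\sum_{k=1}^N\tau_{(k)}\Big(\frac1{N^2}+\frac{\theta^2}{k^2}\Big).$$

A protocol that makes all devices do equal work has $\tau_{(N)}(1/N+\theta^2)$ in place of $\tau_{\rm eff}$.

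For Weibull times with fixed shape $\alpha$ and unit scale, $\mathbb E\tau_{(k)}\asymp(k/N)^{1/\alpha}$ for $k\le N/2$, and $\sum_k\mathbb E\tau_{(k)}\asymp N$. At fixed $\theta$, this gives

$$\mathbb E\tau_{\rm eff}\asymp\begin{cases}N^{-1/\alpha},&\alpha>1,\\ (\log N)/N,&\alpha=1,\\ 1/N,&\alpha<1.\end{cases}$$

Equal work gives $(\log N)^{1/\alpha}$. Thus unequal work gains a power of $N$ in this model, whereas avoiding the wait for the slowest participant, as analyzed in [1], gains a power of $\log N$.

## 4 Theoretical Analysis

We state the assumptions in the original units.

**Assumption 1.** Every sample loss $h_i(\cdot;\xi)$ is $\mu$-strongly convex and $L$-smooth on $\mathbb R^d$, where $0<\mu<L$.

**Assumption 2.** For all $i$ and $x$,

$$\mathbb E\nabla h_i(x;\xi)=\nabla g_i(x),\qquad \mathbb E\|\nabla h_i(x;\xi)-\nabla g_i(x)\|^2\le\sigma^2,\qquad \|\nabla g_i(0)\|\le\sigma .$$

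Ridge-regularized logistic regression with bounded features satisfies both. The last inequality bounds the heterogeneity and the initial distance. Write

$$\mathcal E_0=\frac1{N^2}\sum_{k=1}^N\frac1{n_k},\qquad \mathcal E=\mathcal E_0+\theta^2\sum_{k=1}^N\frac1{k^2n_k}.$$

**Theorem 1 (independent workloads).** *Suppose that Assumptions 1–2 hold.*

*(i) If $d\ge C_0\log N$, then $\mathcal R_{\rm ind}\ge c\,\mathcal E$.*

*(ii) If $n_N\ge C_0\log N$, then Algorithm 1 satisfies $\mathbb E\|\hat z-z^\star\|^2\le C\mathcal E$ in every dimension.*

**Theorem 2 (total budget).** *Suppose that Assumptions 1–2 hold.*

*(i) If $d\ge C_0\log N$ and $W\ge N$, then*

$$\mathcal R_{\rm tot}\ge c\,\frac{1+\theta^2\log^2N}{W}.$$

*(ii) If $W\ge4C_0N\log N$, this order is attained by Algorithm 1 with the randomly assigned workloads*

$$n_k=\Big\lfloor\frac W{2N}+\frac W{2k\ell_N}\Big\rfloor,\qquad \ell_N=\sum_{l=1}^N\frac1l .$$

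**Theorem 3 (data-dependent workloads).** *Suppose that Assumptions 1–2 hold, and put*

$$\mathcal E'=\mathcal E_0+\theta^2\Big(\frac1N\sum_{k=1}^Nn_k^{-1/2}\Big)^2 .$$

*Then $\mathcal R_{\rm dep}\ge c\,\mathcal E'$ if $d\ge C_0\log N$, and $\mathcal R_{\rm dep}\le C\mathcal E'$ if $n_N\ge C_0\log N$.*

Appendix A proves the upper bounds and Appendix B the lower bounds.

**Remark 3.** For a fixed total $W$, convexity shows that equal workloads minimize both $\mathcal E_0$ and $\mathcal E'$. Unequal work therefore improves the rate only when models are personalized and the assignment is not adversarial. This gives a precise form to the view in [1, Remark 4] that personalization and asynchrony belong together.

**Corollary 1.** *Suppose a procedure estimates the minimizer $x^\star$ of the expected loss of any one device satisfying Assumptions 1–2, in every dimension. Suppose it uses at most $n\ge1$ samples in expectation, and*

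$$\|\mathbb E\hat x-x^\star\|\le\delta,\qquad \mathbb E\|\hat x-\mathbb E\hat x\|^2\le v,\qquad v\ge2\delta^2>0 .$$

*Then $nv\ge c\log^2(v/\delta^2)$. In particular, no unbiased estimator has expected cost and variance bounded uniformly over these devices and all dimensions.*

*Proof.* Take $\gamma=0$ and $N=\lfloor v/\delta^2\rfloor$. Then $z^\star$ is the average of the $N$ minimizers. Running the procedure on each device and averaging costs at most $W=Nn$. The mean squared error is at most $\delta^2+v/N\le2v/N$, so Theorem 2(i) gives $2v/N\ge c\log^2N/(Nn)$. For an unbiased estimator, let $\delta\to0$. ∎

The construction in [12, Proposition 1], applied to (2), has cost and variance $O(\log(1/\delta))$ each. Their product therefore has optimal order.

## 5 Conclusion

For smooth, strongly convex losses of fixed condition number, with dimension and workloads at least logarithmic in $N$, we have determined the error of the global model under three ways of allocating work. A few long local runs can correct the bias of many short ones, and Zipf's law mixed with equal work is an optimal way to distribute them.

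We have not optimized the dependence on $\kappa$ or treated nonconvex losses. Lower dimension or Lipschitz Hessians may allow faster rates.

## Appendix A: Proof of the Upper Bounds

For a random vector, $\|\cdot\|_2$ is the root mean square norm and ${\rm Var}$ is the trace of the covariance.

### A.1 Preliminary Facts

**Fact 1.** *The map $\hat F_i$ is $\theta(1-\mu)$-Lipschitz in $y$ and $1$-Lipschitz in $z$. Its mean $F_i$ has the fixed point $V_i(z)$. Each $V_i$ is the gradient of a $\mu$-strongly convex, $1$-smooth function. Moreover $z^\star\in\mathcal Z$, and $\|V_i\|\le2\kappa^2$ on $\mathcal Z$.*

*Proof.* With $x=z-\theta y$ we have $\hat F_i=z-(x-\nabla h_i(x;\xi))$, and a unit gradient step is $(1-\mu)$-Lipschitz. The dependence on $z$ at fixed $y$ is through $\nabla h_i$ alone. The optimality condition $\nabla g_i(x_i(z))=(1-\theta)V_i(z)$ is the fixed-point equation.

For $\gamma>0$, the Moreau envelope of $g_i$ has gradient $\gamma\theta V_i$. It is $\frac{\gamma\mu}{\gamma+\mu}$-strongly convex and $\gamma\theta$-smooth, which gives the claim on $V_i$. For $\gamma=0$ that claim is immediate.

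Finally, $\|V_i(0)\|\le(1-\mu)\|V_i(0)\|+\|\nabla g_i(0)\|$, so $\|V_i(0)\|\le\kappa$. Both norm bounds follow. ∎

**Fact 2.** *Let $B_{i,s}(z)=V_i(z)-\mathbb EY^{(s)}$. For $z\in\mathcal Z$ and $s'\ge s\ge1$,*

$$\|B_{i,s}(z)\|^2\le\frac{C\theta^2}s,\qquad \mathbb E\|Y^{(s')}-Y^{(s)}\|^2\le\frac{C\theta^2}s,\qquad {\rm Var}\,\bar Y^{(s)}\le\frac Cs .$$

*Also $\mathbb E\bar Y^{(s)}=\mathbb EY^{(s)}$, and $B_{i,s}$ is $2\kappa$-Lipschitz.*

*Proof.* Put $e_s=\mathbb E\|y^{(s)}-V_i(z)\|^2$. Fact 1 gives $e_{s+1}\le(1-\mu\alpha_s)^2e_s+\alpha_s^2$, that is,

$$(s+\kappa-1)^2e_{s+1}\le(s+\kappa-2)^2e_s+\kappa^2 .$$

Since $e_1\le4\kappa^4$, we get $e_s\le C/s$. The first two bounds follow because $F_i$ and $\hat F_i$ are $\theta$-Lipschitz in $y$. Given $y^{(s)}$, the report $\bar Y^{(s)}$ has mean $F_i(y^{(s)})$ and variance at most $1/s$. This proves the claims on $\bar Y^{(s)}$.

Now run (2) at $z$ and at $z'$ with the same samples. If the iterates differ by at most $\kappa\|z-z'\|$, so do the values of $\hat F_i$, because $(1-\mu)\kappa+1=\kappa$. By induction, $\mathbb EY^{(s)}$ is $\kappa$-Lipschitz. ∎

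**Fact 3** (cf. Hoeffding [19]). *For vectors $v_k(i)$ with $k,i\in[M]$, and a uniform permutation $\pi$ of $[M]$,*

$${\rm Var}\sum_kv_k(\pi(k))\le2\sum_k\max_i\|v_k(i)\|^2 .$$

*Proof.* The case $M=1$ is trivial. Otherwise subtract from each $v_k$ its mean over $i$, obtaining $\tilde v_k$. The variance equals

$$\frac1{M-1}\sum_{k,i}\|\tilde v_k(i)\|^2-\frac1{M(M-1)}\sum_i\Big\|\sum_k\tilde v_k(i)\Big\|^2 .$$

Drop the last term, and note that centering only decreases the first. ∎

### A.2 Proof of the Upper Bounds in Theorems 1–3

**Lemma 1.** *Under independent workloads, round $t$ maps $z$ to $z^+$ with*

$$\|z^+-z^\star\|_2\le(1-\mu/2)\|z-z^\star\|_2+C\sqrt{\mathcal E}/p_t .$$

The proof is in Section A.3. Since $(1-\mu/2)^H\le1/4$, iterating the lemma gives

$$\|\hat z-z^\star\|_2\le\kappa^2e^{-T/(2\kappa)}+C\sqrt{\mathcal E}\sum_{m\ge0}4^{-m}H^22^{m+1}\le C\sqrt{\mathcal E}.$$

Here we used $e^{-T/\kappa}\le1/(N^2n_N)\le\mathcal E_0$. This proves Theorem 1(ii).

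The workloads of Theorem 2(ii) sum to at most $W$, and $n_k\ge\max\{W/(4N),W/(4k\ell_N)\}$. Hence $\mathcal E\le4(1+\theta^2\ell_N^2)/W$, which proves that part.

For Theorem 3, use no auditors and take $b_k=w_k$. Given $z$, Fact 2 bounds the variance of $\hat V$ by $C\mathcal E_0/p_t$ and its bias by $\frac{C\theta}N\sum_k(p_tn_k)^{-1/2}$. The map $z\mapsto z-V(z)$ is $(1-\mu)$-Lipschitz. So the inequality of Lemma 1 holds with $\mathcal E'$ in place of $\mathcal E$, and we iterate as before. ∎

### A.3 Proof of Lemma 1

Let $X$ consist of the slots $k>N'$ and the auditors of the rounds already executed. Then $|X|\le2N/Q\le N/(8\kappa^2)$, and $X\cap\mathcal A_t=\emptyset$. Let $U$ be the set of devices in the slots outside $X$.

Attach independent sample sequences to each device, round and run, independently of $\pi$. Let $\mathcal F$ be generated by $\pi|_X$ and the sequences of the earlier rounds. In each earlier round, all slots outside $X$ ran the same computation, and (3) used only the sum of their reports. By induction, $z$ is $\mathcal F$-measurable. Given $\mathcal F$, the devices of $U$ are uniformly arranged in the slots outside $X$.

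Put $\bar B_s=|U|^{-1}\sum_{i\in U}B_{i,s}$. Then $\hat V-V(z)=E_1-\Gamma(z)+E_2$, where

$$E_1=\frac1N\sum_k\big(\bar Y_k^{(b_k)}-\mathbb E[\bar Y_k^{(b_k)}\mid\mathcal F,\pi]\big),$$

$$\Gamma=\frac1N\sum_k\big(B_{\pi(k),b_k}-\bar B_{b_k}\big),\qquad E_2=\hat D-\frac1N\sum_k\bar B_{b_k}(z).$$

Let $S=N^{-2}\sum_k1/b_k$. There are at least $N/Q$ slots $k\ge N'$, and each satisfies $p_tn_k/6\le b_k\le b$. All other slots have $b_k=b$. Therefore

$$\frac1{Nb}\le S\le\frac{1+Q}{N^2}\sum_{k\ge N'}\frac1{b_k}\le\frac{C\mathcal E_0}{p_t}.\tag{4}$$

**The term $E_1$.** Conditional independence and Fact 2 give $\mathbb E\|E_1\|^2\le CS$.

**The term $\Gamma$.** The summands with $k\notin X$ add to zero. Thus $\Gamma$ is Lipschitz with constant $4\kappa|X|/N\le\mu/2$.

At the deterministic point $z^\star$, we have $N\Gamma(z^\star)=\sum_kv_k(\pi(k))$ with

$$v_k(i)=B_{i,b_k}(z^\star)\quad(k\in X),\qquad v_k(i)=-\frac1{N-|X|}\sum_{l\in X}B_{i,b_l}(z^\star)\quad(k\notin X).$$

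Since $\sum_kv_k(i)=0$ for each $i$, the mean is zero. Facts 2–3 and Cauchy–Schwarz give $\mathbb E\|\Gamma(z^\star)\|^2\le CS$. Hence

$$\|\Gamma(z)\|_2\le\frac\mu2\|z-z^\star\|_2+C\sqrt S .$$

**The term $E_2$.** Condition on $\mathcal F$, and put

$$N_j=|\mathcal A_{t,j}|,\qquad u_0^2=\theta^2NS,\qquad u_j^2=\frac{\theta^2}{2^jb}\quad(j\ge1).$$

By Fact 2, $D_{a,j}$ has second moment at most $Cu_j^2$, whichever device occupies slot $a$. By (4), $u_{j'}\le2^{-(j'-j)/2}u_j$ for $j'\ge j$.

For device $i$, the means of the increments over all levels $j\ge0$ telescope to $\frac1N\sum_kB_{i,b_k}(z)$. Each auditor is uniform on $U$, so only the empty levels contribute to the mean of $E_2$. That mean has norm at most $Cu_{j_0}$, where $j_0$ is the first empty level.

The contribution of auditor $a$ to $\hat D$ has root mean square at most $C\zeta_a$, where $\zeta_a=\sum_{j:a\in\mathcal A_{t,j}}u_j/N_j$. These contributions are independent given $\pi$, and Fact 3 controls the variance of the sum of their conditional means. Because the sets $\mathcal A_{t,j}$ are nested,

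$${\rm Var}(\hat D\mid\mathcal F)\le C\sum_a\zeta_a^2\le C\sum_{j\le j'<j_0}\frac{u_ju_{j'}}{N_j}\le C\sum_{j<j_0}\frac{u_j^2}{N_j}.$$

Consequently $\mathbb E\|E_2\|^2\le C\sum_{j\ge0}u_j^2/(1+N_j)$.

It remains to count auditors. The progression defining $\mathcal A_t$ has spacing $Q/p_t$, and its first element is at most $Q/p_t$. Hence

$$1+|\mathcal A_t\cap[M]|\ge(1+M)p_t/Q\qquad(0\le M\le N').$$

Taking $M=N'$ bounds the term $j=0$ by $CS/p_t$. For $j\ge1$, take $M=M_j=\#\{k:w_k\ge2^jb\}$ and use

$$\frac1{1+M_j}=\frac1{N+1}+\sum_{M_j<k\le N}\frac1{k(k+1)} .$$

The condition $k>M_j$ means $2^jb>w_k$. Exchanging the sums gives

$$\sum_{j\ge1}\frac{u_j^2}{1+N_j}\le\frac{Q\theta^2}{p_t}\Big(\frac1{Nb}+\sum_k\frac2{k^2w_k}\Big).$$

With (4) and $w_k\ge p_tn_k/6$, we obtain $\mathbb E\|E_2\|^2\le C\mathcal E/p_t^2$.

Finally, $\|z^+-z^\star\|\le(1-\mu)\|z-z^\star\|+\|\hat V-V(z)\|$. Inserting the three estimates proves the lemma. ∎

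## Appendix B: Proof of the Lower Bounds

We bound Bayes risks under priors supported on admissible instances. For Theorem 1 the priors are exchangeable, so the random permutation has no effect.

### B.1 The Hard Devices

Let $q=16\lceil\log_2(20N^2)\rceil$ and $\eta=2^{-q/16}\le1/(20N^2)$.

**Fact 4.** *There are disjoint sets $\mathcal C^+,\mathcal C^-\subset\{\pm q^{-1/2}\}^q$ with two properties. Distinct words of $\mathcal C=\mathcal C^+\cup\mathcal C^-$ are at distance more than $1/2$. For a uniform word of either set, any $q/16$ coordinates are independent and uniform.*

*Proof.* Draw $q/2$ independent uniform vectors of $\mathbb F_2^q$. Let $\mathcal C^+$ be the span of all but the last, and let $\mathcal C^-$ be its translate by the last.

At most $2^{0.34q}$ vectors have weight at most $q/16$. A nontrivial combination of the drawn vectors is among them with probability at most $2^{-0.16q}$. A nonzero vector among them is orthogonal to $\mathcal C^+$ with probability at most $2^{1-0.16q}$. These probabilities sum to less than one, so some draw avoids both events.

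Avoiding the first gives Hamming distances above $q/16$. Avoiding the second makes the projection of $\mathcal C^+$ on any $q/16$ coordinates surjective, hence uniform, and the same holds for its translate. Now map bits to $\pm q^{-1/2}$. ∎

Write $\varepsilon(c)=\pm1$ for $c\in\mathcal C^\pm$. Fix integers $s_1,J\ge1$, and put

$$s_j=256^{j-1}s_1,\qquad r_j=\frac1{100\sqrt{s_j}} .$$

Assume $d\ge q+J$. The words lie in the first $q$ coordinates, and $e_1,\dots,e_J$ denote the next $J$ coordinate vectors.

**A tree of balls.** A node at depth $j\in[J]$ is a list $v=(c_1,\dots,c_j)\in\mathcal C^j$, with center $a_v=\sum_{l\le j}r_lc_l$. Let $I_v$ and $O_v$ be the closed balls around $a_v$ with radii $r_j/8$ and $r_j/4$.

Siblings have disjoint outer balls by Fact 4. A child's outer ball lies inside its parent's inner ball, since $\frac54r_{j+1}<r_j/8$. The shells $O_v\setminus I_v$ are therefore pairwise disjoint.

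Fix a smooth function $\chi$ that equals $1$ on $[0,1/8]$ and $0$ on $[1/4,\infty)$. Define

$$\omega(w)=\sum_{j=1}^J\ \sum_{v=(c_1,\dots,c_j)}\varepsilon(c_j)\,r_j\,\langle e_j,w\rangle\,\chi\Big(\frac{\|w-a_v\|}{r_j}\Big).$$

Since $\langle e_j,a_v\rangle=0$, each summand is $\pm r_j^2\langle e_j,u\rangle\chi(\|u\|)$ with $u=(w-a_v)/r_j$. Its Hessian has norm at most an absolute constant $K\ge1$, and vanishes outside its shell. Hence $\|\nabla^2\omega\|\le K$, *whatever the depth $J$*. Also $\nabla\omega(0)=0$, and for every leaf $v$,

$$\nabla\omega=\sum_j\varepsilon(c_j)r_je_j\quad\text{on }I_v.\tag{5}$$

**The loss.** Put

$$\rho_\pm=\frac12\Big(\frac1{\mu+\gamma}\pm\frac1{1+\gamma}\Big),\qquad \Psi(w)=\frac{\rho_+}2\|w\|^2+\frac{\rho_-}K\omega(w),\qquad \phi=\Psi^*-\frac\gamma2\|\cdot\|^2,$$

where $\Psi^*$ is the convex conjugate. The Hessian of $\Psi$ has spectrum in $[\frac1{1+\gamma},\frac1{\mu+\gamma}]$. So $\phi$ is $\mu$-strongly convex and $1$-smooth, and $\nabla\phi(0)=0$.

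The device associated with a leaf $v$ has

$$h(x;\xi)=\phi(x)-\langle\xi,x\rangle,\qquad \xi\sim\mathcal N(a_v,I_q/q)\ \text{ in the first } q \text{ coordinates}.$$

Since $\|a_v\|\le2r_1\le1$, Assumptions 1–2 hold. Observing $h(\cdot;\xi)$ is equivalent to observing $\xi$. The personalized model is $x(z)=\nabla\Psi(a_v+\gamma z)$.

A *random device* is obtained by drawing independent signs $\varepsilon_j$, and then independent words $c_j$ uniform on $\mathcal C^{\varepsilon_j}$. Then $\mathbb Ea_v=0$. If $\gamma\|z\|\le r_J/8$, equation (5) gives

$$x(z)=\rho_+(a_v+\gamma z)+\frac{\rho_-}K\sum_j\varepsilon_jr_je_j .$$

Using $\rho_\pm\le\kappa\theta$, we obtain for such $z$

$$\mathbb EV_i(z)=\frac{1-\gamma\rho_+}\theta\Big(z-\nu\sum_j\mathbb E[\varepsilon_j]\,r_je_j\Big),\qquad {\rm Var}\,V_i(z)\le\frac C{s_1},\tag{6}$$

where

$$\nu=\frac{\rho_-}{K(1-\gamma\rho_+)}=\frac{1-\mu}{K(2\mu+\gamma+\mu\gamma)}\quad\text{satisfies}\quad \nu\ge c\theta,\quad\gamma\nu\le1 .$$

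**Fact 5.** *The laws of the first $s_j$ samples of a random device, given $\varepsilon_j=+1$ and given $\varepsilon_j=-1$, are within total variation $\eta$.*

*Proof.* Condition on the words at the other levels and subtract their contribution. In each coordinate, the $s_j$ observations have law $\mathcal N(\pm r_j/\sqrt q,1/q)^{\otimes s_j}$. These two laws are within total variation $r_j\sqrt{s_j}=1/100$.

We may therefore generate the data as follows. Mark each coordinate independently with probability $1/100$. Draw unmarked coordinates from a law that ignores $c_j$. Draw marked coordinates from a law determined by the corresponding entry of $c_j$.

If at most $q/16$ coordinates are marked, Fact 4 makes the law of the data the same for both signs. The remaining event has probability at most

$$\binom q{q/16}100^{-q/16}\le(16e/100)^{q/16}\le\eta .\qquad∎$$

### B.2 Proof of the Lower Bounds in Theorems 1–3

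**Lemma 2.** *Let $\delta_1,\dots,\delta_J\in(0,1/4]$ satisfy*

$$\sum_{j=1}^J\frac{\delta_j^2}{s_j}\le\frac1{64s_J}.\tag{7}$$

*Draw $\beta$ uniformly from $\{\pm1\}^J$. Given $\beta$, draw $N$ independent random devices with $\mathbb E[\varepsilon_j\mid\beta]=\beta_j\delta_j$. For any algorithm, let $M_j$ count the devices from which it takes more than $s_j$ samples. Call level $j$ good if $\delta_j^2(1+\mathbb EM_j)\le1/16$. Then*

$$\mathbb E\|\hat z-z^\star\|^2\ge c\theta^2\sum_{j\text{ good}}\frac{\delta_j^2}{s_j}-\frac C{Ns_1}.$$

The proof is in Section B.3.

**The terms without $\theta$.** Take $h_i(x;\xi)=\frac\mu2\|x\|^2-\xi\langle e_1,x\rangle$, with $\xi\sim\mathcal N(a_i,1)$ and $|a_i|\le1$. Then $z^\star=\frac\kappa N\sum_ia_i\,e_1$.

Give the $a_i$ independent priors with density $\frac{15}{16}(1-a^2)^2$, whose Fisher information is $10$. By the van Trees inequality [20], the Bayes risk for $a_i$ from $n$ samples is at least $1/(n+10)$. Reveal all permitted samples to the algorithm. The posteriors remain independent, so $\mathcal R_{\rm ind},\mathcal R_{\rm dep}\ge c\mathcal E_0$.

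For a total budget, compare the two instances $a_i\equiv\pm1/(2\sqrt W)$. Each sample contributes divergence $1/(2W)$, so the transcripts have Kullback–Leibler divergence at most $1/2$. The two-point bound gives $\mathcal R_{\rm tot}\ge c/W$.

Bounds of the form $\mathcal R\ge cA$ and $\mathcal R\ge cB-CA$ together imply $\mathcal R\ge c'(A+B)$. It remains to prove a bound of the second form in each model.

**Theorem 1(i).** Put

$$s_1=n_{\lceil N/2\rceil},\qquad \bar M_j=\#\{k:n_k>s_j\},\qquad \Sigma=\sum_{j\ge1}\frac1{s_j(1+\bar M_j)} .$$

We have $1/(Ns_1)\le\Sigma\le2/s_1$. Let $J$ be the largest index with $1/s_J\ge\Sigma/4$. Then $1\le J\le1+\log_{256}(4N)$, so dimension $C_0\log N$ suffices. The levels beyond $J$ contribute less than $\Sigma/2$.

Choose $\delta_j^2=1/(256(1+\bar M_j))$. The left side of (7) is at most $\Sigma/256\le1/(64s_J)$. All levels are good, since $M_j\le\bar M_j$. At least $N/2$ workloads are at most $s_1$, so $1/(Ns_1)\le2\mathcal E_0$. Lemma 2 now gives

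$$\mathcal R_{\rm ind}\ge c\theta^2\Sigma-C\mathcal E_0 .$$

To bound $\Sigma$, expand $1/(1+\bar M_j)=\sum_{k>\bar M_j}1/(k(k+1))$. For $k\le\lceil N/2\rceil$, the first $j$ with $s_j\ge n_k$ satisfies $k>\bar M_j$ and $s_j<256n_k$. Therefore

$$\Sigma\ge\frac1{512}\sum_{k\le\lceil N/2\rceil}\frac1{k^2n_k}.$$

The remaining terms satisfy $\sum_{k>N/2}1/(k^2n_k)\le4\mathcal E_0$. This proves Theorem 1(i).

**Theorem 2(i).** Put

$$s_1=\lceil W/N\rceil,\qquad J=1+\lfloor\log_{1024}N\rfloor,\qquad \delta_j^2=\frac{Js_j}{128W}.$$

Since $J^2\le4^{J-1}$, we have $J^2s_J\le Ns_1\le2W$. This gives (7) and $\delta_j^2\le1/64$.

A device sampled $n$ times contributes $\sum_{j:s_j<n}s_j\le2n$ to $\sum_js_jM_j$. Hence $\sum_js_j\mathbb EM_j\le2W$, and at least $J/2$ levels have $s_j\mathbb EM_j\le4W/J$. At these levels $\delta_j^2\mathbb EM_j\le1/32$, so they are good. Lemma 2 yields

$$\mathcal R_{\rm tot}\ge\frac{c\theta^2J^2}W-\frac CW,$$

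as required.

**Theorem 3.** Put $r^{(i)}=1/(100\sqrt{n_i})$, and let $\bar r$ be the mean of these numbers. Call $i$ active if $r^{(i)}\ge\bar r/2$. Then

$$\tilde r=\frac1N\sum_{i\text{ active}}r^{(i)}\in[\bar r/2,\bar r].$$

Draw a uniform sign $\beta$. Given $\beta$, make the active devices independent random devices with $J=1$, $s_1=n_i$ and sign mean $\beta/16$. For the other devices, use the same loss with $\omega=0$ and $\xi=0$.

The point $z_\beta=\nu\beta\tilde re_1/16$ satisfies $\gamma\|z_\beta\|\le r^{(i)}/8$ for every active $i$. By (6), $\mathbb E[V(z_\beta)\mid\beta]=0$, and so

$$\mathbb E\|z^\star-z_\beta\|^2\le\kappa^2\,\mathbb E\|V(z_\beta)\|^2\le C\mathcal E_0 .$$

By Fact 5, the data for the two values of $\beta$ are within total variation $N\eta\le1/2$. Hence $\mathbb E\|\hat z-z_\beta\|^2\ge c\theta^2\bar r^2$. It follows that $\mathcal R_{\rm dep}\ge c\theta^2\bar r^2-C\mathcal E_0$. ∎

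### B.3 Proof of Lemma 2

Put $z_\beta=\nu\sum_j\beta_j\delta_jr_je_j$. Condition (7) and $\gamma\nu\le1$ give $\gamma\|z_\beta\|\le r_J/8$. Given $\beta$, the vectors $V_i(z_\beta)$ are independent, and they are centered by (6). Strong convexity gives

$$\mathbb E\|z^\star-z_\beta\|^2\le\kappa^2\,\mathbb E\|V(z_\beta)\|^2\le\frac C{Ns_1}.\tag{8}$$

Fix $\beta$ and $\beta'$ that differ only at level $j$. Given $\varepsilon_j$, a device's sample sequence has the same law under both. Call its first $s_j$ samples the head, and the rest the tail.

Define a modified experiment as follows. Draw each head from its law given $\varepsilon_j=+1$, whatever the actual sign is. Then draw the tail from its true conditional law given the head and the actual sign. This is well defined because both head laws have positive densities. By Fact 5, the modification changes the joint law by at most $N\eta$ in total variation. Since $M_j\le N$, it changes the expectation of $M_j$ by at most $N^2\eta\le1$.

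In the modified experiment, reveal all heads at the start. When the algorithm first requests a tail sample of a device, reveal that device's $\varepsilon_j$ and then its whole tail. Given the past, the revealed sign has mean $\beta_j\delta_j$ under $\beta$, and the opposite mean under $\beta'$. Everything else has the same conditional law under both.

By the chain rule, the divergence between the two transcripts is at most

$$(\mathbb E_\beta M_j+1)\,\delta_j\ln\frac{1+\delta_j}{1-\delta_j}\le3\delta_j^2(\mathbb E_\beta M_j+1).$$

Return to the true experiment and apply Pinsker's inequality. The laws of $\hat z$ under $\beta$ and $\beta'$ are within total variation

$$2N\eta+\sqrt{\tfrac32\,\delta_j^2(\mathbb E_\beta M_j+1)} .$$

For a good level, Jensen's inequality bounds the average of this quantity over $\beta$ by $0.05+\sqrt{3/32}<1/2$.

We finish as in Assouad's lemma. The sign of $\langle\hat z,e_j\rangle$ differs from $\beta_j$ with probability at least $1/4$. On that event, the error in this coordinate is at least $\nu\delta_jr_j$. Summing over the good levels gives

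$$\mathbb E\|\hat z-z_\beta\|^2\ge\frac{\nu^2}4\sum_{j\text{ good}}\delta_j^2r_j^2 .$$

Combine this with (8) and $\|\hat z-z^\star\|^2\ge\frac12\|\hat z-z_\beta\|^2-\|z^\star-z_\beta\|^2$. ∎
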